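# A Short Proof of High-Probability Regret Bounds for Bandits with Time-Varying Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Tong, Zhang and Zhang (2023) gave an algorithm for adversarial bandits with time-varying strongly observable feedback graphs whose regret is $\tilde{\mathcal O}\big((\sum_t\alpha_t)^{1/2}+\max_t\alpha_t\big)$ with high probability, where $\alpha_t$ is the independence number in round $t$. We give a short, self-contained proof for the same algorithm. It applies Markov's inequality to a supermartingale built from the reciprocal of the comparator's weight, and the supermartingale property reduces to calculations with one Bernoulli variable. Freedman's inequality, the mirror descent regret bound and loss shifting are not needed. The proof also removes the term $\max_t\alpha_t$ and extends to weakly observable graphs.

**Keywords:** adversarial bandits, feedback graphs, high-probability regret, exponential weights

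## 1. Introduction

In a bandit problem with feedback graphs (Mannor and Shamir, 2011), a learner plays one of $K$ actions in each of $T$ rounds, and a directed graph on the actions specifies which losses that play reveals. For a fixed strongly observable graph with independence number $\alpha$, the minimax expected regret is $\tilde\Theta(\sqrt{\alpha T})$ (Alon et al., 2015).

High-probability bounds have required more work. Neu (2015) obtained one for Exp3-IX when every node has a self-loop, with an additive term of order $K$. Luo et al. (2023) removed the polynomial dependence on $K$ and covered all strongly observable graphs, even when they are chosen adaptively and revealed only after the learner acts. Their proof splits the regret into six terms and uses Freedman-type inequalities four times. This note gives a shorter route to slightly stronger bounds (Table 1).

- In Section 3, we prove their main theorem (their Theorem 3) for the same algorithm and the same adversary, without the additive term $\max_t\alpha_t\log(1/\delta)$.
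- In Section 4, we apply the same lemmas to weakly observable graphs, where two additive terms disappear.

**Table 1.** High-probability regret, up to logarithms of $K$, $T$ and $1/\delta$. Here $A=\sum_t\alpha_t$, $\tilde A=\sum_t\tilde\alpha_t$ and $D=\sum_t d_t$ (see Section 2).

| Graphs | Luo et al. (2023) | This note |
|---|---|---|
| Strongly observable | $\sqrt A+\max_t\alpha_t$ | $\sqrt A$ |
| Weakly observable | $(TD)^{1/3}+\sqrt{\tilde A}+D/T+\max_t\tilde\alpha_t$ | $(TD)^{1/3}+\sqrt{\tilde A}$ |

The learning rate printed in their Theorem 3 has $\log(1/\delta)$ in the denominator, although it belongs in the numerator, as in their proof of Theorem 2. Our bound covers every learning rate in $(0,1/2]$, and hence both choices. Appendix A shows that the correction is necessary when $\delta$ is very small.

**Techniques.** We track the ratio $p_{t,j}/p_{t+1,j}$ of consecutive weights of a comparator $j$. These ratios telescope, so a bound on their conditional means already gives a tail bound on the regret. An elementary inequality splits each ratio into exponential moments of single coordinates. It also puts a factor $1-p_{t,j}$ on the comparator's own moment, and this factor pays for a comparator without a self-loop.

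**Related Works.** The algorithm, including its positive bias, is due to Luo et al. (2023), and we know of no other proof of their theorem. The later results of Eldowa et al. (2023) on logarithmic factors and of Zhang et al. (2026) on first-order bounds concern expected regret.

Controlling exponential weights through a one-round exponential moment is an existing idea. It appears in the high-probability forms of exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). In particular, the conditional mean of our ratio is the moment in the objective of Foster et al. Those methods choose their estimators by solving an optimization problem in each round. Our contribution is to bound this moment directly for the explicit estimators of Luo et al.

Two of our scalar estimates are also known. The first bound in Lemma 2(a) is a version of Neu's (2015) inequality for the implicit exploration estimator of Kocák et al. (2014). The second bound in Lemma 2(c) is the Exp3.P calculation with losses in place of gains (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2).

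## 2. Problem Setup and Notations

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. In round $t$, an adversary who knows the past chooses $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $[K]$. The learner draws $i_t$ from a distribution $q_t$. She sees $\ell_{t,i}$ whenever $i_t$ belongs to the in-neighborhood $N^{\rm in}_t(i)$. Her regret is

$$\mathrm{Reg}=\max_{j\in[K]}\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,j}).$$

**Strongly/Weakly Observable Graphs.** Let $S_t$ be the set of nodes with a self-loop. The graph $G_t$ is *strongly observable* if $N_t^{\rm in}(i)=[K]\setminus\{i\}$ for every $i\notin S_t$. It is *weakly observable* if this fails but all in-neighborhoods are nonempty.

**Graph Parameters.** The independence number $\alpha_t$ is the largest size of a set with no edge between distinct members. We write $\tilde\alpha_t\le\alpha_t$ for the independence number of the subgraph induced by $S_t$. A weakly dominating set contains an in-neighbor of each node outside $S_t$, and $d_t$ is the smallest size of such a set.

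**Informed/Uninformed Setting.** The learner receives $G_t$ before choosing $q_t$ in the *informed* setting, and after drawing $i_t$ in the *uninformed* setting.

**Other Notations.** The expectation $\mathbb E_t$ conditions on everything determined before $i_t$ is drawn, including $\ell_t$ and $G_t$. Put

$$O_{t,i}=\mathbb 1\{i_t\in N_t^{\rm in}(i)\},\qquad W_{t,i}=\mathbb E_t[O_{t,i}]=\sum_{k\in N^{\rm in}_t(i)}q_{t,k}.$$

We fix $\delta\in(0,1/3]$ and write $L=\log(1/\delta)\ge1$. The notation $\tilde{\mathcal O}$ hides only constants and factors logarithmic in $K$ and $T$.

## 3. High-Probability Regret for Strongly Observable Graphs

This section concerns the uninformed setting. We restate the algorithm of Luo et al. with its three parameters equal, as in their theorem, and with its mirror descent step in closed form.

> **Algorithm 1** (Luo et al., 2023, with $\gamma=\beta=\eta\le1/2$). Let $p_1$ be uniform. For $t=1,\dots,T$:
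>
> 1. Draw $i_t$ from $q_t=(1-\eta)p_t+\frac\eta K\mathbf 1$, then receive $G_t$ and the feedback.
> 2. Set
> $$\hat\ell_{t,i}=\begin{cases}\ell_{t,i}O_{t,i}/(W_{t,i}+\eta)&\text{if } i\in S_t,\\ \ell_{t,i}O_{t,i}/W_{t,i}&\text{if } i\notin S_t\text{ and } q_{t,i}\le1/2,\\ (\ell_{t,i}O_{t,i}+\eta)/W_{t,i}&\text{if } i\notin S_t\text{ and } q_{t,i}>1/2.\end{cases}$$
> 3. Update $p_{t+1,i}\propto p_{t,i}\exp(-\eta\hat\ell_{t,i})$.

The earlier analysis bounds the regret in terms of the estimated losses, and then proves concentration for several linear and quadratic sums of estimators. We keep only two standard facts from it. First, the Azuma–Hoeffding inequality for variables in $[0,1]$ gives, with probability at least $1-\delta$,

$$\sum_{t=1}^T\big(\ell_{t,i_t}-\langle q_t,\ell_t\rangle\big)\le\sqrt{TL/2}.\tag{1}$$

Second, for every $\gamma>0$,

$$\sum_{i\in S_t}\frac{q_{t,i}}{W_{t,i}+\gamma}\le2\tilde\alpha_t\log(1+1/\gamma).\tag{2}$$

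This is a form of Lemma 1 of Kocák et al. (2014), and Appendix B gives a short proof.

**From One-Round Moments to Regret.** The following lemma replaces both the mirror descent analysis and all concentration bounds for the estimators.

**Lemma 1.** *Let $\eta>0$, let $p_1$ be uniform, and let $p_{t+1,i}\propto p_{t,i}e^{-x_{t,i}}$, where $x_{t,i}\ge0$ is determined by the end of round $t$. Suppose that*

$$\mathbb E_t\big[e^{x_{t,i}}\big]\le1+\eta(\ell_{t,i}+u_{t,i}),\qquad \mathbb E_t\big[e^{-x_{t,i}}\big]\le1-\eta(\ell_{t,i}-v_{t,i}),\tag{3}$$

*where $u_{t,i},v_{t,i}\ge0$ are determined before $i_t$ is drawn. Put $c_{t,j}=(1-p_{t,j})u_{t,j}+\langle p_t,v_t\rangle$. Then, with probability at least $1-\delta$, for all $j\in[K]$,*

$$\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_{t,j}\big)\le\frac{\log(K^2/\delta)}\eta+\sum_{t=1}^Tc_{t,j}.$$

*Proof.* For $a,b\ge0$, expanding $(e^a-1)(1-e^{-b})\ge0$ gives $e^{a-b}-1\le e^a+e^{-b}-2$. Hence

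$$\frac{p_{t,j}}{p_{t+1,j}}=1+\sum_{i\ne j}p_{t,i}\big(e^{x_{t,j}-x_{t,i}}-1\big)\le1+\sum_{i\ne j}p_{t,i}\big(e^{x_{t,j}}+e^{-x_{t,i}}-2\big).$$

Write $r_{t,j}=\langle p_t,\ell_t\rangle-\ell_{t,j}$. By (3),

$$\mathbb E_t\Big[\frac{p_{t,j}}{p_{t+1,j}}\Big]\le1+\eta\sum_{i\ne j}p_{t,i}(\ell_{t,j}-\ell_{t,i}+u_{t,j}+v_{t,i})\le1-\eta(r_{t,j}-c_{t,j})\le e^{-\eta(r_{t,j}-c_{t,j})}.$$

Thus each factor of

$$M_j=\prod_{t=1}^T\frac{p_{t,j}}{p_{t+1,j}}\,e^{\eta(r_{t,j}-c_{t,j})}=\frac1{Kp_{T+1,j}}\exp\Big(\eta\sum_{t=1}^T(r_{t,j}-c_{t,j})\Big)$$

has conditional mean at most $1$, so $\mathbb E[M_j]\le1$. By Markov's inequality, $\sum_jM_j\le K/\delta$ with probability at least $1-\delta$. On this event, use $p_{T+1,j}\le1$ and take logarithms. ∎

**Moments of the Three Estimators.** Condition (3) involves one coordinate at a time, so correlations between observations play no role.

**Lemma 2.** *Let $O$ be Bernoulli with mean $W>0$, let $\ell\in[0,1]$, and let $0<\eta\le1/2$. In each case below, $\mathbb E[e^x]\le1+\eta(\ell+u)$ and $\mathbb E[e^{-x}]\le1-\eta(\ell-v)$.*

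| | $x$ | Condition | $u$ | $v$ |
|---|---|---|---|---|
| (a) | $\eta\ell O/(W+\gamma)$ | $\gamma\ge\eta$ | $0$ | $\frac{3\gamma}{2(W+\gamma)}$ |
| (b) | $\eta\ell O/W$ | $W\ge\eta/2$ | $7\eta/W$ | $\eta/(2W)$ |
| (c) | $\eta(\ell O+\eta)/W$ | $W\ge\eta/2$ | $7\eta/W$ | $0$ |

*Proof.* For the values of $v$, use $e^{-x}\le1-x+x^2/2$.

- In (a), both $\eta\ell-\mathbb E[x]$ and $\mathbb E[x^2]$ are at most $\eta\gamma/(W+\gamma)$.
- In (b), $\mathbb E[x]=\eta\ell$ and $\mathbb E[x^2]\le\eta^2/W$.
- In (c), the bound for (b) and $1-\eta\ell\ge1/2$ give

$$\mathbb E[e^{-x}]\le e^{-\eta^2/W}\Big(1-\eta\ell+\frac{\eta^2}{2W}\Big)\le e^{-\eta^2/W}\Big(1+\frac{\eta^2}W\Big)(1-\eta\ell)\le1-\eta\ell.$$

Now consider $u$. In (a), $x<1$, so

$$e^x\le\frac1{1-x}=1+\frac{\eta\ell O}{W+\gamma-\eta\ell O}\le1+\frac{\eta\ell O}W,$$

and the right side has mean $1+\eta\ell$. In (c), $x\le2(1+\eta)\le3$, and $e^x\le1+x+2x^2$ on $[0,3]$. Also $\mathbb E[(\ell O+\eta)^2]\le(1+2\eta)W+\eta^2\le3W$. Therefore $\mathbb E[e^x]\le1+\eta\ell+\eta^2/W+6\eta^2/W$. This covers (b) as well, where $x$ is smaller. ∎

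The main theorem follows by substitution.

**Theorem 3.** *Suppose every $G_t$ is strongly observable. For any $\eta\in(0,1/2]$, Algorithm 1 satisfies, with probability at least $1-2\delta$,*

$$\mathrm{Reg}\le\frac{\log(K^2/\delta)}\eta+16\eta T+6\eta\log\Big(1+\frac1\eta\Big)\sum_{t=1}^T\alpha_t+\sqrt{\frac{TL}2}.\tag{4}$$

*In particular, if $A\le KT$ is a known upper bound on $\sum_t\alpha_t$ and $\eta=\min\{\sqrt{L/A},1/2\}$, then with the same probability*

$$\mathrm{Reg}=\mathcal O\Big(\sqrt{A\log(1/\delta)}\,\log(KT)\Big).$$

*Proof.* For $i\notin S_t$, strong observability gives

$$W_{t,i}=1-q_{t,i}=(1-\eta)(1-p_{t,i})+\eta\Big(1-\frac1K\Big)\ge\frac{1-p_{t,i}}2+\frac\eta2.\tag{5}$$

So Lemma 2, with $\gamma=\eta$, establishes (3) for $x_t=\eta\hat\ell_t$. Its three cases are the three cases of the algorithm.

We have $u_{t,j}=0$ for $j\in S_t$, and (5) gives $(1-p_{t,j})u_{t,j}\le14\eta$ for $j\notin S_t$. For $i\notin S_t$ we have $v_{t,i}\le\eta$, because case (b) is used only when $W_{t,i}\ge1/2$. Using $p_{t,i}\le2q_{t,i}$ and (2), we get

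$$c_{t,j}\le15\eta+3\eta\sum_{i\in S_t}\frac{q_{t,i}}{W_{t,i}+\eta}\le15\eta+6\eta\alpha_t\log(1+1/\eta).$$

Lemma 1, inequality (1) and $\langle q_t-p_t,\ell_t\rangle\le\eta$ now give (4).

For the last claim, note that $T\le A$. If $L\le A/4$, substitute $\eta=\sqrt{L/A}$ into (4). Otherwise $\mathrm{Reg}\le T\le A\le2\sqrt{AL}$. ∎

Luo et al. assume that $\sum_t\alpha_t$ is known. Taking $A=\sum_t\alpha_t$ gives their bound without the term $\max_t\alpha_t\log(1/\delta)$, and with failure probability $2\delta$ in place of $6\delta$. The removed term can dominate. If $K=T$, one round has bandit feedback and all others have full information, then it is linear in $T$, while Theorem 3 gives $\tilde{\mathcal O}(\sqrt{TL})$.

When all nodes have self-loops, (5) is not needed and the proof also works with $q_t=p_t$. This gives the same improvement for Exp3-IX (their Theorem 2).

## 4. High-Probability Regret for Weakly Observable Graphs

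We turn to weakly observable graphs in the informed setting. We use the second algorithm of Luo et al. with two changes. The learning rate is retuned, and we skip rounds in which exploration would take more than half of the probability.

> **Algorithm 2.** Let $p_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Receive $G_t$. If $\varepsilon d_t>1/2$, draw $i_t$ from $q_t=p_t$ and set $\hat\ell_t=0$.
> 2. Otherwise, take a smallest weakly dominating set $\mathcal D_t$, draw $i_t$ from $q_t=(1-\varepsilon d_t)p_t+\varepsilon\mathbf 1_{\mathcal D_t}$, and set $\hat\ell_{t,i}=\ell_{t,i}O_{t,i}/(W_{t,i}+\gamma\mathbb 1\{i\in S_t\})$.
> 3. Update $p_{t+1,i}\propto p_{t,i}\exp(-\eta\hat\ell_{t,i})$.

**Theorem 4.** *Suppose every $G_t$ is weakly observable. Let $D$ and $\tilde A\in[1,KT]$ be known upper bounds on $\sum_td_t$ and $\sum_t\tilde\alpha_t$, and put $B=(TDL)^{1/3}$. With $\varepsilon=B/D$, $\gamma=(L/\tilde A)^{1/2}$ and $\eta=\min\{\gamma,L/B\}$, Algorithm 2 satisfies, with probability at least $1-2\delta$,*

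$$\mathrm{Reg}=\tilde{\mathcal O}\Big((TDL)^{1/3}+\sqrt{\tilde AL}\Big).$$

*Proof.* We may assume $B\le T/2$, since otherwise $\mathrm{Reg}\le2B$. As $D\ge T$, we have

$$\eta\le L/B=\varepsilon B/T\le\varepsilon\le1/2\qquad\text{and}\qquad TL=B^3/D\le B^2.$$

Take $x_t=\eta\hat\ell_t$. In a skipped round, (3) holds with $u_{t,i}=0$ and $v_{t,i}=1$, so $c_{t,j}=1\le2\varepsilon d_t$.

In any other round, $\langle q_t-p_t,\ell_t\rangle\le\varepsilon d_t$, $p_t\le2q_t$, and $W_{t,i}\ge\varepsilon\ge\eta$ for $i\notin S_t$. Cases (a) and (b) of Lemma 2, together with (2), give

$$c_{t,j}\le8\eta/\varepsilon+6\gamma\tilde\alpha_t\log(1+1/\gamma).$$

By Lemma 1 and (1),

$$\mathrm{Reg}\le\frac{\log(K^2/\delta)}\eta+2\varepsilon D+\frac{8\eta T}\varepsilon+6\gamma\tilde A\log(1+1/\gamma)+\sqrt{TL/2}.$$

To finish, use $L/\eta\le B+\sqrt{\tilde AL}$, $\varepsilon D=B$, $\eta T/\varepsilon\le B$, $\gamma\tilde A=\sqrt{\tilde AL}$ and $\sqrt{TL}\le B$. ∎

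## 5. Conclusions and Open Problems

For both graph classes, the high-probability bound follows from two exponential moments per coordinate. Lemma 2 also explains the opposite biases in Algorithm 1. Implicit exploration makes $u=0$, which protects a rarely observed comparator. Positive bias makes $v=0$, which protects the learner from an action that is often played but rarely observed.

Our argument does not settle the question of Luo et al. about high-probability small-loss bounds. It would be interesting to know whether Lemma 1 can be combined with the sampling rule of Zhang et al. (2026), which attains such bounds in expectation.

## Appendix A. The Learning Rate in Section 3

This appendix is not used in the proofs above. With $A=\sum_t\alpha_t$, the learning rate printed in Theorem 3 of Luo et al. is $\eta=\min\{(AL)^{-1/2},1/2\}$. For this choice, (4) gives $\tilde{\mathcal O}(\sqrt A\,L^{3/2})$, which is also the size of the term $\log(1/\delta)/\gamma$ in their proof. This implies their stated bound whenever $L$ is polylogarithmic in $KT$. The following example shows that the printed rate cannot give that bound for all $\delta$.

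Let $T$ be large, $K=2$, $L=\sqrt T$, $n=\lceil T^{4/5}\rceil$ and $m=\lceil T^{1/3}\rceil$. Rounds $n+1,\dots,n+m$ have bandit feedback, and all others have full information. The loss vector is $(0,1)$ through round $n+m$ and $(1,0)$ afterwards. Then $A=T+m$, the printed rate is $\eta=\Theta(T^{-3/4})$, and the stated bound is $\tilde{\mathcal O}(T^{3/4})$.

Put $z_t=\log(p_{t,1}/p_{t,2})$. Deterministically, $z_{n+1}=n\eta/(1+\eta)\ge\log(1/\eta)$. Whenever $z_t\ge\log(1/\eta)$, we have $\eta/2\le q_{t,2}\le2\eta$.

Consider the event that the learner plays action 2 in all $m$ bandit rounds and action 1 in all later rounds. Each bandit round then increases $z_t$ by $\eta/(q_{t,2}+\eta)\ge1/3$. The later rounds decrease it by at most $\eta T\le m/3$ in total. Thus $z_t\ge\log(1/\eta)$ for all $t>n$ along this event, and its probability is at least

$$(\eta/2)^m(1-2\eta)^T=\exp\big(-\mathcal O(T^{1/3}\log T)\big)>6e^{-\sqrt T}=6\delta.$$

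On this event, $\mathrm{Reg}\ge T-2(n+m)=T-o(T)$.

## Appendix B. Auxiliary Lemma

Bounds of the following type are due to Alon et al. (2013) and Kocák et al. (2014). Our proof adapts to directed graphs the independent-set argument that Lykouris et al. (2018) use to bound the mass of rarely observed nodes.

**Lemma 5.** *Let $q$ be a positive probability vector on the nodes of a directed graph, and let $W_i=q(N^{\rm in}(i))$. Let $S$ be the set of nodes with self-loops, and let $\alpha$ be the independence number of the subgraph it induces. For every $\gamma>0$,*

$$\sum_{i\in S}\frac{q_i}{W_i+\gamma}\le2\alpha\log(1+1/\gamma).$$

*Proof.* Assume $S\ne\emptyset$, and write $N^{\rm out}(i)$ for the out-neighborhood of $i$. For nonempty $V\subseteq S$, counting each edge from both ends gives

$$\sum_{i\in V}q_i\,q(N^{\rm out}(i)\cap V)=\sum_{i\in V}q_i\,q(N^{\rm in}(i)\cap V).$$

So some $i\in V$ has $q(N^{\rm out}(i)\cap V)\le q(N^{\rm in}(i)\cap V)\le W_i$. Deleting its in- and out-neighbors from $V$ removes $i$ itself, and removes total mass at most $2W_i$. Start from any nonempty $U\subseteq S$ and repeat this step until nothing is left. The selected nodes are independent, so $q(U)\le2\alpha\max_{i\in U}W_i$.

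Number the nodes of $S$ so that $W_1\le W_2\le\cdots$, and put $s_i=q_1+\dots+q_i$ with $s_0=0$. Taking $U=\{1,\dots,i\}$ gives $s_i\le2\alpha W_i$. Hence

$$\sum_{i\in S}\frac{q_i}{W_i+\gamma}\le2\alpha\sum_{i\in S}\frac{s_i-s_{i-1}}{s_i+2\alpha\gamma}\le2\alpha\int_0^1\frac{ds}{s+\gamma}=2\alpha\log(1+1/\gamma).\qquad∎$$
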